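# Size Bounds for Conic Difference-of-Convex Relaxations of the Sigmoid Activation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Convex-NN method of Zohrizadeh et al. relaxes each activation by writing it as a difference of convex functions, and its decomposition of the sigmoid has the least possible curvature. This paper bounds the size of a conic formulation that comes within $\varepsilon$ of that curvature. We allow exact lifted formulations over second-order, semidefinite, exponential and power cones, with arbitrary real coefficients and linear constraints free of charge. If the nonlinear cones have total dimension $M$, and $s$ of them are exponential or power cones, the excess curvature is at least $2^{-O((s+1)^2(M+1))}$. For every fixed $s\ge4$, the optimal size is $\Theta(\log(1/\varepsilon))$. For unrestricted $s$, it is $\Omega(\log^{1/3}(1/\varepsilon))$ and $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The lower bounds also hold for tanh, SiLU and Mish.**

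## I. Introduction

Zohrizadeh, Kheirandishfard, Alimo, Kamangar and Madani [1] train a neural network through a sequence of convex programs. Their method, Convex-NN, replaces matrix products by convex quadratic inequalities. It writes each activation as $h=p-q$ with $p,q$ convex, and uses the epigraphs of $p$ and $q$ as constraints. The curvature of $p+q$ then determines how strongly each round penalizes a change in the pre-activations.

The quadratic inequalities can be passed directly to a conic solver. The sigmoid constraints are harder, because they involve the entire convex half of the sigmoid, up to its inflection point. Users of conic modeling software have asked how to express this very function [2].

One may instead choose another decomposition, at the price of additional curvature. We study how small that price can be made with a given number of cones.

### A. Contributions

Our main result is a lower bound on the curvature of a decomposition in terms of the size of its conic formulation (Theorem 1). It applies to activations that are rational in $z$ and $e^z$, and to formulations over the cones listed in the abstract.

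We also give two constructions for the sigmoid (Theorems 2–4):

- The first reaches excess curvature $\varepsilon$ with four exponential cones and $O(\log(1/\varepsilon))$ three-dimensional second-order cones. This order is optimal when the number of exponential and power cones is bounded.
- The second uses $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ three-dimensional cones in total. Thus the logarithmic lower bound fails without a restriction on the number of exponential cones.

For unrestricted formulations, a polynomial gap in $\log(1/\varepsilon)$ remains between our bounds.

### B. Notation

We write $\sigma(z)=1/(1+e^{-z})$, and $\mathbb S^k_+$ for the positive semidefinite cone of order $k$. A *block* is a constraint over $\mathbb S^2_+$, which is a three-dimensional second-order cone. The exponential and power cones are
$$\mathcal K_{\exp}=\operatorname{cl}\{(u,v,w):u>0,\ w\ge ue^{v/u}\},$$
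$$\mathcal K_\alpha=\{(u,v,w):u,v\ge0,\ u^{1-\alpha}v^\alpha\ge|w|\}.$$
By symmetry we take $0<\alpha\le1/2$. *Definable* means definable with parameters in the real exponential field. The degree of a complex algebraic set is the sum of the degrees of its irreducible components.

## II. Problem Formulation

A *decomposition* of $h$ on an interval $J$ is a pair of convex functions $p,q:J\to\mathbb R$ with $h=p-q$. Convex-NN relaxes $x=h(z)$ to
$$\frac{u+x}{2}\ge p(z),\qquad \frac{u-x}{2}\ge q(z).\tag{1}$$
Suppose that both inequalities are tight and have equal weights in the regularizer [1, eq. (8)]. Their contribution to it is then, up to an additive constant, a multiple of the Bregman divergence of $p+q$. Every decomposition satisfies $p''+q''\ge|h''|$.

**Definition 1.** *The* excess *of a decomposition is the supremum of $p''+q''-|h''|$ over the points where these derivatives exist.*

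The sigmoid decomposition in [1] has $p''=\max(\sigma'',0)$ and $q''=\max(-\sigma'',0)$. Its excess is zero.

**Definition 2.** *A* formulation *of $f:J\to\mathbb R$ is a description of its epigraph as*
$$\{(z,x):\ \exists\,\xi\ \text{ with }A_i(z,x,\xi)\in\mathcal K_i\text{ for all }i\},$$
*with finitely many real affine maps $A_i$. Each $\mathcal K_i$ is $\mathbb R_+$, $\mathbb S^k_+$ with $k\ge2$, an exponential cone, or a power cone. The* size *$M$ is the total dimension of the cones other than $\mathbb R_+$, and $s$ is the number of exponential and power cones. A formulation of a decomposition consists of formulations of $p$ and $q$, whose counts are added.*

Larger second-order cones are covered, since they split into linearly many blocks [7].

Let $M(\varepsilon)$ be the least size of a formulation of a decomposition of $\sigma$ on $\mathbb R$ with excess at most $\varepsilon$. Define $M_s(\varepsilon)$ in the same way, allowing at most $s$ exponential and power cones.

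## III. Related Work

Decompositions with minimal curvature have been studied for quadratics [3] and polynomials [4]. Scheiderer proved that every closed convex semialgebraic planar set is second-order cone representable [5]. He proved the same for compact convex semialgebraic sets with Nash-smooth, positively curved boundary [6]. These results do not cover the sigmoid, which is transcendental.

Repeated halving of an argument underlies the approximations in [7]–[9], and we borrow it for Theorem 2. Our constructions differ in that they keep the activation exact.

Lower bounds for lifts commonly start from the slack factorization of Gouveia, Parrilo and Thomas [10]. The closest such bound is due to Fawzi and Safey El Din [11], who apply Bézout's theorem to the optimality conditions of a semidefinite lift. Lemma 1 adapts their idea. Their bound, however, needs an algebraic boundary of large degree, and the bounds in [12], [13] need growing dimension. Here the activation is one fixed transcendental plane curve.

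The logarithmic differential forms and the residue argument below come from Ax [14]. Bounding the multiplicative relations behind an unexpectedly large intersection is a theme of Bombieri, Masser and Zannier [15]. The use of deformations to control degrees follows Gabrielov and Khovanskii [16] and Binyamini [17]. Lemma 2 is a variant of that technique, which we prove in full.

## IV. Conic Relaxations of Activations

The lower bound has three steps. We place the dual certificates of a formulation on an algebraic set of controlled degree. We then show that the multipliers of its exponential and power cones obey integer relations of controlled size. These relations force curvature.

We use basic complex analytic geometry [22] and the following known facts.

**Proposition 1.**

1. *The real exponential field is o-minimal and has definable choice. A definable function on an interval is analytic outside a finite set [18], [19].*
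2. *Intersecting an algebraic subset of $\mathbb C^\nu$ with any number of hypersurfaces of degree at most $d$ multiplies its degree by at most $d^\nu$. Taking the closure of a linear image does not increase degree. A set of degree $d$ is cut out by polynomials of degree at most $d$ [20], [21].*
3. *A sequence of algebraic subsets of $\mathbb C^\nu$ of pure dimension $r$ and degree at most $d$ has a subsequence converging locally, as closed sets, to another such set or to the empty set. This follows from compactness of Chow varieties.*
4. *Let a complex manifold $X$ lie in a pure-dimensional analytic set $Y$. For $x$ in a dense open subset of $X$, every limit at $x$ of tangent spaces at regular points of $Y$ contains $T_xX$ [23].*

In Sections IV-A to IV-C, let $h(z)=F(z,e^z)$, where $F(z,t)$ is a real rational function whose denominator does not vanish along $(z,e^z)$, $z\in J$. Fix a formulation of $h=p-q$ on $J$, with parameters $M$ and $s$. Implied constants depend only on $F$.

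### A. Dual Certificates

For variables $g,E,m\in\mathbb C^{n+1}$, indexed from $0$ and with all $E_i\ne0$, define
$$\omega_i=\frac{dE_i}{E_i}-dg_i,\qquad \theta=\sum_{i=0}^n m_i\omega_i .$$

**Lemma 1.** *After removal of finitely many points, $J$ splits into open intervals $I$ with the following property. For some $n\le2s$ there are real analytic maps $g,m:I\to\mathbb R^{n+1}$ with*
$$g_0=z,\qquad m_0=-e^zF_t(z,e^z),\qquad \sum_{i=1}^n|m_i|(g_i')^2\le3(p''+q'').\tag{2}$$
*The curve $\gamma=(g,e^g,m)$ lies in an algebraic set $\mathcal V$ of degree $2^{O(M+1)}$. The form $\theta$ vanishes on every complex submanifold of $\mathcal V\cap\{\prod E_i\ne0\}$.*

*Proof.* Let $f\in\{p,q\}$. Replace each cone by its smallest face containing the image of the feasible set, viewed in its own span. Proper faces are semidefinite cones of smaller order or products of half-lines, so $M$ and $s$ do not increase. Slater's condition now holds in the affine hull of the feasible set.

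Let $y_i(z)\in\mathcal K_i$ come from a lift of $(z,f(z))$. Conic duality, applied to the tangent inequality at a point $a$ of differentiability, gives $B_i(a)\in\mathcal K_i^*$ with
$$f(z)-f(a)-f'(a)(z-a)=\sum_i\langle B_i(a),y_i(z)\rangle.\tag{3}$$
Choose $y_i,B_i$ definably, and subdivide $J$ so that all these functions are analytic. Each summand is nonnegative and vanishes at $z=a$. Hence
$$f''=\sum_i\langle B_i,y_i''\rangle,\qquad \langle B_i,y_i''\rangle\ge0.\tag{4}$$

If $y_i$ stays in the relative interior of one face, then every $B_i(a)$ annihilates that face, and we drop the summand. After a further finite subdivision, each remaining summand has one of three types.

*Semidefinite cone.* Here $yB=0$. On a manifold of complex symmetric pairs with $yB=0$ and $\operatorname{rank}y$ constant, the bilinear form $dy$ vanishes on $\ker y$. Thus $\langle B,dy\rangle=0$.

*Exponential cone.* For some $u>0$, $m\ge0$ and $E=e^g$,
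$$y=u(1,g,E),\qquad B=\frac mu\,(g-1,\,-1,\,1/E).\tag{5}$$
Then $\langle B,y''\rangle=m(g')^2$. Moreover, $\langle B,dy\rangle=m\omega$ holds even when $u,g,E,m$ are independent variables.

*Power cone.* This cone receives two indices. Put $\tilde g=-\alpha g$, $m=\alpha\tilde m\ge0$, $E=e^g$ and $\tilde E=e^{\tilde g}$. Then
$$y=u(1,E,\pm1/\tilde E),\qquad B=\frac{\tilde m}u\,(1-\alpha,\ \alpha/E,\ \mp\tilde E).\tag{6}$$
We have $\langle B,dy\rangle=m\omega+\tilde m\tilde\omega$, again without using the exponential relations. Since $\alpha\le1/2$,
$$m(g')^2+\tilde m(\tilde g')^2\le3\tilde m\alpha(1-\alpha)(g')^2=3\langle B,y''\rangle .$$

Number these triples $(g_i,E_i,m_i)$ from $1$ to $n$, reversing the sign of $m_i$ for cones belonging to $q$. Then (4) gives (2).

To define $\mathcal V$, let $L_f$ be the complex span of the vectors $(1,z,f(z),(y_i(z)))$, $z\in I$. Regard all quantities above as complex variables, and add variables $x_f,\kappa_f,\beta_f$. Impose $yB=0$ for the semidefinite cones, the formulas (5)–(6) with the chosen signs, and the linear relations preceding (6). Also impose
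$$(1,g_0,x_f,(y_i))\in L_f,\qquad(\beta_f,\kappa_f,-1,(B_i))\in L_f^\perp,\tag{7}$$
$$x_p-x_q=F,\qquad\kappa_p-\kappa_q=F_z+E_0F_t,\qquad m_0=-E_0F_t,\tag{8}$$
where $F$ is evaluated at $(g_0,E_0)$. Add inverse variables for all $E_i$ and all denominators. We do not impose $E_i=e^{g_i}$.

The resulting algebraic set $\mathcal W$ has $O(M+1)$ variables and equations of bounded degree, so its degree is $2^{O(M+1)}$. By (3), it contains the actual certificates, with $x_f=f(a)$, $\kappa_f=f'(a)$ and $\beta_f=f(a)-af'(a)$.

On $\mathcal W$, condition (7) gives $dx_f-\kappa_f\,dg_0=\sum_i\langle B_i,dy_i\rangle$. Subtracting the identity for $q$ from the one for $p$, and using (8), gives $\theta=0$ at the generic points of every component.

Let $\mathcal V$ be the closure of the projection of $\mathcal W$ to $(g,E,m)$. By generic smoothness, $\theta$ vanishes at the generic points of every component of $\mathcal V$. Continuity and Proposition 1(4) extend this to all submanifolds. □

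### B. Degree Bounds

The next lemma places a fiber of a holomorphic map in an algebraic set of small degree whose generic fibers are at least as large.

**Lemma 2.** *Let $\Pi$ be a holomorphic map on an open set $\Omega\subset\mathbb C^\nu$. Suppose that, for some polynomial $D$ without zeros in $\Omega$, the forms $D\,d\Pi_j$ have polynomial coefficients of degree at most $d\ge1$. Let $\Pi$ be constant on a connected complex submanifold $X\subset\Omega$ of dimension $b\ge1$. Then $X$ lies in an irreducible algebraic set $Z$, of degree at most $(2^\nu\nu d)^\nu$, on which $d\Pi$ has generic rank at most $\dim Z-b$.*

*Proof.* For decreasing $r$, we construct a sequence of sets
$$Y_k=\{P_{1,k}=\dots=P_{\nu-r,k}=0\},\qquad \deg P_{j,k}\le2^{j-1}\nu d.$$
The differentials of the defining polynomials are independent on $Y_k$, and the sequence converges to a set $Y\supset X$. By Proposition 1(3), $Y$ has pure dimension $r$ and degree at most $(2^\nu\nu d)^\nu$. We start with $Y_k=\mathbb C^\nu$.

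If $d\Pi$ has generic rank at most $r-b$ on a component of $Y$ containing $X$, we are done. Otherwise we show how to decrease $r$. Since $r\ge b$ throughout, this proves the lemma.

Let $\phi_1,\dots,\phi_r$ consist of $r-b+1$ generic linear combinations of the $\Pi_j$ and $b-1$ generic linear forms. The form $\Phi=d\phi_1\wedge\dots\wedge d\phi_r$ is generically nonzero on every component of $Y$ containing $X$. Shrink $X$ so that it misses the other components and Proposition 1(4) holds at all its points. By the identity theorem, an algebraic set containing the smaller $X$ contains the original one.

Choose linear coordinates in which every coordinate projection $\lambda:Y\to\mathbb C^r$ is finite. The critical values of $\lambda|_{Y_k}$ lie in hypersurfaces of bounded degree. Passing to a subsequence, assume that their normalized equations converge.

Each $x\in X$ has arbitrarily small product neighborhoods $N=N'\times N''$ in which $Y$, and $Y_k$ for large $k$, are branched covers of $N'$ under $\lambda$. The number of sheets is bounded. Let $H\subset N'$ be a hypersurface containing the limiting critical values, the branch locus of $Y$, and the image of the zeros of $\Phi|_Y$.

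Locally outside $H$, the sheets of $Y_k$ are graphs of bounded holomorphic maps. They approach the sheets of $Y$, together with their derivatives. In particular, for large $k$, $\Phi$ does not vanish identically on any component of $Y_k\cap N$.

We claim that $x$ is a limit of zeros of $\Phi|_{Y_k}$. If not, pass to a subsequence with no zeros in a fixed neighborhood of $x$. For small $N$, the ratio
$$\rho_\lambda=(d\lambda_1\wedge\dots\wedge d\lambda_r)/\Phi$$
is then holomorphic on $Y_k\cap N$. Its elementary symmetric functions over the fibers of $\lambda$ are holomorphic on $N'$ and uniformly bounded on compact subsets of $N'\setminus H$. The maximum principle, on parallel discs whose boundaries miss $H$, bounds them uniformly near $\lambda(x)$.

It follows that $\rho_\lambda$ is uniformly bounded on $Y_k$ near $x$, and hence on the regular part of $Y$ near $x$. This holds for every coordinate projection, so $|\Phi|$ is bounded below on unit tangent $r$-vectors of $Y$ near $x$. Therefore $d\phi$ is injective on every limiting tangent space at $x$, and thus on $T_xX$. But all except $b-1$ of the $\phi_j$ are constant on $X$. This contradiction proves the claim.

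In $\Omega$, the zeros of $\Phi|_{Y_k}$ are those of the Jacobian determinant of $(P_{1,k},\dots,P_{\nu-r,k},\phi)$. Clearing denominators gives a polynomial $G_k$ with
$$\deg G_k\le\sum_{j\le\nu-r}2^{j-1}\nu d+\nu d=2^{\nu-r}\nu d.$$
At the zeros just found, $G_k|_{Y_k}$ is not locally constant, so it is an open map there. We can therefore choose regular values $\beta_k$ so small that the sets $Y_k\cap\{G_k=\beta_k\}$ still approach each point of a fixed countable dense subset of $X$. Append the equation $G_k=\beta_k$ and pass to a convergent subsequence. This decreases $r$ by one. □

We now pass from one identity with variable coefficients, $\theta=0$, to identities with constant coefficients.

**Lemma 3.** *In the setting of Lemma 1, let $U$ be the complex span of $m(I)$. Then $\gamma$ lies in an irreducible algebraic set $Z$ of degree $2^{O((s+1)(M+1))}$ on which $\sum_ic_i\omega_i=0$ for every $c\in U$.*

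*Proof.* Take a small ball $\Omega$ around a point of $\gamma$, and use principal logarithms. Define $\pi:\Omega\to U^*$ by
$$\langle c,\pi\rangle=\sum_ic_i(\log E_i-g_i).$$
On $\mathcal V'=\mathcal V\cap\{m\in U\}$ we have $\theta=\langle m,d\pi\rangle$. Let $\Pi$ consist of $\pi$ and defining polynomials of $\mathcal V'$ of degree $2^{O(M+1)}$.

An arc of $\gamma$ lies in an irreducible component $\bar X$ of the analytic set $\Pi^{-1}(0)$. Let $b=\dim\bar X\ge1$. The points of $\bar X$ at which $\Pi^{-1}(0)$ is smooth form a connected manifold $X$, dense in $\bar X$.

Apply Lemma 2 with $\nu=3(n+1)$ and $D=\prod E_i$ to obtain $Z_1\supset X$. The set $Z_2=Z_1\cap\mathcal V'$ has degree $2^{O((s+1)(M+1))}$. By upper semicontinuity, all fibers of $\Pi$ on $Z_1\cap\Omega$ have local dimension at least $b$. The fibers of $\pi$ on $Z_2\cap\Omega$ are among them.

Fix $x\in X$. The fiber through $x$ is locally $X$. Semicontinuity therefore shows that the germ of $Z_2$ at $x$ has the following property:

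(∗) every fiber of $\pi$ has dimension exactly $b$ at each of its points.

Property (∗) passes to irreducible components: it holds away from the other components, and extends by semicontinuity. It also passes to intersections with sets $\{\langle c,\pi\rangle=0\}$. Every such germ at $x$ contains the germ of $X$.

Suppose that $\dim_xZ_2>b$. Applying these two operations repeatedly gives an irreducible germ $Y\supset X$ of dimension $b+1$ with property (∗). The rank of $d\pi$ on $Y$ is at most one, and $\pi$ is not constant.

The normalization of $Y$ is smooth in codimension one. It therefore has local coordinates $(t,w)$ in which $\{t=0\}$ maps onto an open subset of $X$. Write
$$\pi=t^j\bigl(v(w)+O(t)\bigr),\qquad j\ge1,$$
and shrink the chart so that $v(w)\ne0$. The rank condition gives $v\wedge\partial_wv=0$, so $v$ has a constant direction $v_0\in U^*\setminus\{0\}$.

By Lemma 1, $\langle m,\partial_t\pi\rangle=0$. Its leading coefficient gives $\langle m,v_0\rangle=0$ on an open subset of $X$. This identity extends to $\bar X$, and hence to $\gamma$, contradicting the definition of $U$.

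Thus $\dim_xZ_2=b$. The component $Z$ of $Z_2$ containing $X$ has dimension $b$ and contains $\gamma$. The rational forms $\sum c_i\omega_i$ vanish on $X$, and therefore on $Z$. □

### C. Curvature Lower Bound

**Theorem 1.** *Let $h(z)=F(z,e^z)$ be as above. There is a constant $C$, depending only on $F$, such that every decomposition $h=p-q$ on $J$ having a formulation with parameters $M,s$ satisfies*
$$p''(z)+q''(z)\ \ge\ 2^{-C(s+1)^2(M+1)}\,\bigl|e^zF_t(z,e^z)\bigr|$$
*at all but finitely many $z\in J$.*

*Proof.* Work on an interval $I$ from Lemma 1. Let $Z$ be given by Lemma 3, and put $\Delta=\deg Z$.

Consider the irreducible curves in $Z$ of degree at most $\Delta$ that contain a smooth point of $Z$ with all $E_i\ne0$. At each point of the smooth projective model of such a curve, form the vector $(\operatorname{ord}E_i)_{i=0}^n$. Its entries are integers of absolute value at most $\Delta$. Let $V\subset\mathbb R^{n+1}$ be the span of all these vectors. We claim that
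$$m(a)\perp V\quad\text{and}\quad g'(a)\in V\qquad(a\in I).\tag{9}$$

For the first assertion, the residue of the zero form $\sum c_i\omega_i$ is $\sum c_i\operatorname{ord}E_i$, for each $c\in U$.

For the second, let $k\perp V$ be an integer vector. The function $\prod E_i^{k_i}$ has no zeros or poles on any of our curves, so it is constant on each. Linear sections supply such a curve in every tangent direction at a generic point of $Z$. The function is therefore constant on $Z$. Differentiating along $\gamma$ gives $k\cdot g'=0$. Since $V$ is a rational subspace, (9) follows.

Put $H=(n+1)!\,\Delta^{n+1}$ and $\delta=1/((n+1)H)$. Regard the coordinates as linear functionals on $V$. Whenever some of them form a basis of $V^*$, Cramer's rule expresses the others in that basis with coefficients of absolute value at most $H$.

Fix $a\in I$, and let $S=\{i:|g_i'(a)|<\delta\}$. Coordinate $0$ is not in the span of the coordinates in $S$, since otherwise
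$$1=g_0'(a)\le nH\delta<1.$$
Choose a basis of coordinates containing coordinate $0$ and a maximal independent subset of $S$. Its dual basis contains a vector $v\in V$ with $v_0=1$, $v_i=0$ for $i\in S$, and all $|v_i|\le H$. By (9) and (2),
$$|m_0(a)|\le H\sum_{i\ge1,\ i\notin S}|m_i(a)|\le3H\delta^{-2}\bigl(p''(a)+q''(a)\bigr).$$
Finally, $\log(3H\delta^{-2})=O((s+1)^2(M+1))$. □

### D. Constructions

We first formulate the sigmoid exactly up to distance $\varepsilon$ from its inflection point.

**Theorem 2.** *For $0<\varepsilon\le1$, the restriction of $\sigma$ to $(-\infty,-\varepsilon]$ has a formulation with one exponential cone and $2\lceil\log_2\coth(\varepsilon/4)\rceil$ blocks.*

*Proof.* Let $k=\lceil\log_2\coth(\varepsilon/4)\rceil$, $b_j=2^{-j-1}$ and $\delta=b_k$. For $z\le-\varepsilon$, put $c_j=b_j\coth(-b_jz)$. Then $c_j\ge b_j$ and $c_{j-1}=c_j+b_j^2/c_j$. Define
$$T_0=\frac1{2c_0}=1-2\sigma(z),\qquad T_j=\frac1{c_j+\delta}\quad(1\le j\le k).$$
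In particular, $T_k=2^k(1-e^{z/2^k})$.

We have $T_{j-1}=R_j(T_j)$, where $R_j$ is increasing on the compact closure $I_j$ of the range of $T_j$. It is a ratio of quadratics with positive denominator.

We check that $R_j$ is concave. By the perspective transformation, it suffices that $vR_j(1/v)$ be concave in $v=c_j+\delta$. For $j\ge2$ this function is $1-b_j^2/Q$, where $Q=c_j^2+\delta c_j+b_j^2$. It is concave because $(2c_j+\delta)^2\ge Q$.

For $j=1$, put $w=4c_1\in[1,2^k]$ and $\mu=2^{1-k}$. The function is $\frac12(w^2+\mu w)/(w^2+1)$. Its second derivative in $w$ is
$$\frac{\mu(w^3-3w)-(3w^2-1)}{(w^2+1)^3},$$
which is negative since $\mu w\le2$ and $w\ge1$.

Write $R_j=P_j/Q_j$. The convex hull of its graph over $I_j$ consists of the points $(\int TQ_j\,d\nu,\int P_j\,d\nu)$, where $\nu$ is a nonnegative measure on $I_j$ with $\int Q_j\,d\nu=1$. Only moments of degree at most three occur. Their cone is described by two blocks, namely the localizing matrices of the endpoints of $I_j$ [24].

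Constrain $(t_j,t_{j-1})$ to this hull for $1\le j\le k$, and impose
$$z\le-\varepsilon,\qquad t_k\le2^k(1-e^{z/2^k}),\qquad x\ge(1-t_0)/2.$$
Concavity and monotonicity give $t_j\le T_j$ by downward induction, so $x\ge\sigma(z)$. Conversely, $t_j=T_j$ is feasible whenever $x\ge\sigma(z)$. □

Formulations on adjacent intervals can be joined using only linear constraints. Indeed, if $f$ is convex on $J_1\cup J_2$ and the intervals meet in one point $a$, then
$$f(z)=\min\{f(z_1)+f(z_2)-f(a):\ z_i\in J_i,\ z_1+z_2-a=z\}.\tag{10}$$

The next construction divides the argument by $k$ at each of $k$ levels. All levels share the same moment variables, so their total cost is $O(k)$.

**Theorem 3.** *As $\varepsilon\to0$, the restriction of $\sigma$ to $(-\infty,-\varepsilon]$ has a formulation with $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ blocks and exponential cones.*

*Proof.* Put $A(y)=\log\frac{1+y}{1-y}$, so that $\sigma(-A(y))=(1-y)/2$. Let $c\le1/100$ be a small absolute constant, and assume $\delta=\tanh(\varepsilon/2)<c$.

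It suffices to formulate $A$ on $[\delta,c]$. The constraints $A(y)\le-z$ and $x\ge(1-y)/2$ then formulate $\sigma$ on $[-A(c),-\varepsilon]$. Theorem 2 and (10) add the remaining half-line at constant cost.

For an integer $k\ge2$, define
$$Q(y)=(1+y)(1-y/k)^k,\qquad Q_j(y)=Q(y/k^j)\quad(0\le j<k).$$
Also put $Q_k(y)=1+y/k^k$ and $N_j(y)=Q_j(y)-Q_j(-y)$. Since $\log(Q(y)/Q(-y))=A(y)-kA(y/k)$, which is positive on $(0,1)$, each $N_j$ is positive there. Telescoping gives
$$A(y)=-\sum_{j=0}^kk^j\log\Bigl(1-\frac{N_j(y)}{Q_j(y)}\Bigr).\tag{11}$$

The variable of our formulation is a linear functional $\ell$ on polynomials of degree at most $2k+2$. For $0\le i\le2k$, let $\mathbf H_i=(\ell(y^{i+u+v}))_{u,v\in\{0,1\}}$. Impose
$$\ell(1)=1,\quad\ell(y)\in[\delta,c],\quad\mathbf H_i\succeq0,\quad\mathbf H_{i+1}\preceq c\,\mathbf H_i\ \ (i<2k).\tag{12}$$
Consider the convex function
$$G(\ell)=-\sum_{j=0}^kk^j\log\Bigl(1-\frac{\ell(N_j)^2}{\ell(N_jQ_j)}\Bigr),$$
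with the usual extended-value conventions. Its epigraph and (12) together require $O(k)$ blocks and exponential cones.

Evaluation at $a\in[\delta,c]$ satisfies (12), and gives $G=A(a)$ by (11). It remains to prove that (12) implies $G(\ell)\ge A(a)$ for $a=\ell(y)$.

The gradient inequality at this evaluation functional gives $G(\ell)-A(a)\ge\ell(P)-P(a)$, where
$$P(y)=\sum_{j=0}^k\frac{k^jN_j(y)}{Q_j(-a)}\Bigl(2-\frac{Q_j(y)}{Q_j(a)}\Bigr)=\sum_ib_iy^i.$$
The absolute values of the coefficients of $Q$ sum to at most $2e$, so $|Q_j(\pm a)-1|<0.06$. Also,
$$N_0(y)=\tfrac23(1-k^{-2})y^3+\text{higher powers}.$$
For $j<k$, the $j$th summand of $P$ is therefore divisible by $y^3$. Its coefficients are $O(k^{-2j})$, and its cubic coefficient is at least $k^{-2j}/4$. The last summand is quadratic, with leading coefficient $O(k^{-k})$. Hence, for an absolute constant $C_1$,
$$|b_2|\le C_1k^{-k},\qquad b_3\ge\tfrac14,\qquad|b_i|\le C_1\quad(i\ge4).$$

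Put $H_l=\ell(y^l(y-a)^2)$. By (12), these numbers are nonnegative and $H_{l+1}\le cH_l$. Polynomial division gives
$$S_i:=\ell(y^i)-a^i=\sum_{l=0}^{i-2}(i-1-l)a^{i-2-l}H_l.$$
In particular, $S_2=H_0$ and $S_3=2aH_0+H_1$. It follows that $0\le S_2\le S_3/(2\delta)$ and $0\le S_i\le i^2c^{i-3}S_3$ for $i\ge4$. Thus
$$\ell(P)-P(a)\ge S_3\Bigl(\frac14-\frac{C_1}{2\delta k^k}-C_1\sum_{i\ge4}i^2c^{i-3}\Bigr).$$
Fix $c$ so that the last term is at most $1/8$. The right side is then nonnegative once $k^k\ge4C_1/\delta$. The least such $k$ has the stated order. □

**Theorem 4.** *As $\varepsilon\to0$, we have $M_s(\varepsilon)=\Theta(\log(1/\varepsilon))$ for every fixed $s\ge4$. Moreover, for absolute constants $c_2,C_2>0$,*
$$c_2\log^{1/3}(1/\varepsilon)\le M(\varepsilon)\le C_2\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*Proof.* For the sigmoid, $F=t/(1+t)$ and $e^zF_t=\sigma'$. Let $z\to0$ in Theorem 1. Since $\sigma'(0)=1/4$ and $\sigma''(0)=0$, excess at most $\varepsilon$ requires
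$$\varepsilon\ge\tfrac14\,2^{-C(s+1)^2(M+1)}.\tag{13}$$
Both lower bounds follow, using $s\le M$ for the second.

For the upper bounds, put $\Lambda=e^\varepsilon$. For $z\le0$, let $x=\sigma(z-\varepsilon)$ and define
$$p_-(z)=\Lambda x,\qquad q_-(z)=\frac{\Lambda(\Lambda-1)x^2}{1+(\Lambda-1)x}.$$
Then $p_--q_-=\sigma$. The fraction is convex and increasing for $x\ge0$, and its epigraph needs one block. So both functions are convex and are formulated by Theorem 2 or Theorem 3.

Let $t=e^z\le1$ and $\psi(t)=(1-t)/(1+t)^3$. Since $|\psi'|\le4$ on $[0,1]$,
$$q_-''=t\bigl(\psi(t/\Lambda)-\psi(t)\bigr)\le4\varepsilon.$$
The excess on this half-line is $\sup 2q_-''\le8\varepsilon$.

For $z\ge0$, use $p=1+q_-(-z)+L(z)$ and $q=p_-(-z)+L(z)$. Choose the affine function $L$ so that $p$ is continuously differentiable at zero. Then so is $q=p-\sigma$, and both are convex on $\mathbb R$. By symmetry, the excess is at most $8\varepsilon$.

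By (10), this decomposition needs four copies of the chosen formulation and two more blocks. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. □

## V. Examples

**The decomposition of Convex-NN.** Its excess is zero, so (13) excludes a formulation of any size in the sense of Definition 2. This does not affect the convexity of the programs in [1] or their treatment by general nonlinear solvers.

**The truncated sigmoid.** For $\varepsilon=10^{-3},10^{-6},10^{-9}$, Theorem 2 uses one exponential cone and $24$, $44$, $64$ blocks, respectively. Conversely, apply Theorem 1 with $q=0$, noting that $\sigma''/\sigma'=\tanh(\varepsilon/2)$ at $z=-\varepsilon$. Both lower bounds of Theorem 4 then hold for formulations of $\sigma$ on $[-1,-\varepsilon]$. The required size diverges although only an endpoint of the domain moves.

**Other activations.** The lower bounds hold whenever $h''$ has a zero at which $F_t\ne0$. For tanh, this happens at the origin.

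SiLU and Mish have the form $h(z)=zG(e^z)$, with
$$G(t)=\frac t{1+t}\qquad\text{and}\qquad G(t)=\frac{(1+t)^2-1}{(1+t)^2+1},$$
respectively. In both cases $G'>0$ for $t>0$, so $h''(0)=2G'(1)>0$. The function $h$ is negative for $z<0$ and tends to zero at $-\infty$, so it is not convex on that half-line. Hence $h''(z_0)=0$ for some $z_0<0$, and there $F_t=z_0G'(e^{z_0})\ne0$.

## VI. Conclusion

We bounded the cost of approaching the sigmoid relaxation of Convex-NN with second-order, semidefinite, exponential and power cones. With a fixed budget of at least four exponential and power cones, excess curvature $\varepsilon$ costs size $\Theta(\log(1/\varepsilon))$. An unrestricted budget saves at least a factor of order $\log\log(1/\varepsilon)$, but cannot bring the size below order $\log^{1/3}(1/\varepsilon)$. The exact order in the unrestricted case remains open.
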